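\documentclass[letterpaper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[ruled, vlined]{algorithm2e}

\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cU}{{\cal U}}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}
\sloppy
\mainmatter

\title{Contention Management without Clairvoyance for Balanced Transactional Memory Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study contention management for $n$ transactions on $s$ shared resources, where every writing transaction writes at least a fraction $\beta$ of the resources it accesses. Time is synchronous, and each transaction has a fixed duration and fixed read and write sets. Sharma and Busch gave a randomized manager with competitive ratio $O(\ell\sqrt{s/\beta}\log n)$ for the makespan, where $\ell$ is logarithmic in the ratio of the longest to the shortest duration. It needs every transaction to know its duration and size.

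We remove both extra factors and the need for this knowledge. Given a common clock and distinct identifiers, the greedy manager {\sf Random-Delay} has expected ratio $O(\sqrt{s/\beta})$, and ratio $O(\sqrt{s/\beta}+\log n)$ with probability at least $1-1/n$. Release times are arbitrary, and an adversary decides when conflicts are discovered. In the same model, the deterministic, centralized manager {\sf Learning} has ratio $O(\min\{s,(s/\beta)^{2/3}\})$. For constant $\beta$ this is $O(s^{2/3})$, whereas the best earlier bound we know for deterministic non-clairvoyant managers is $O(s)$. For $\beta=s^{-a}$ with any fixed rational $a\in[0,1]$, both exponents are optimal among polynomial time managers in this model, assuming ${\sf NP}\not\subseteq{\sf BPP}$ and ${\sf P}\neq{\sf NP}$, respectively.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Programs for multi-core machines must coordinate many threads that work on common data. Transactional memory \cite{HM93,ST95} lets the programmer mark a sequence of reads and writes as a {\em transaction}, which the system then makes atomic. Transactions run speculatively. When two of them are found to use the same resource, and one of them writes it, a {\em contention manager} \cite{HLMS03} chooses one to abort. The manager is {\em greedy} if aborted transactions always restart at once.

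A manager is judged by its {\em makespan}, the time at which the last transaction commits. Its {\em competitive ratio} is this time divided by the makespan of an optimal off-line schedule. For $s$ resources, the general upper bound is $O(s)$ \cite{AEST10}.

Sharma and Busch \cite{SB10} obtained sublinear bounds for {\em balanced} workloads. Suppose that every writing transaction writes at least a fraction $\beta$ of the resources it accesses. Let $\ell=\lceil\log(\tau_{\max}/\tau_{\min})\rceil+1$, where $\tau_{\max}$ and $\tau_{\min}$ are the longest and shortest durations. Their deterministic algorithm {\sf Clairvoyant} is given the conflict graph and is $O(\ell\sqrt{s/\beta})$-competitive. Their randomized algorithm {\sf Non-Clairvoyant} works without the graph and is $O(\ell\sqrt{s/\beta}\log n)$-competitive with probability at least $1-1/n$, for $n$ transactions. Both bounds are for transactions released together.

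Both algorithms sort the transactions by duration and by the number of resources accessed. These quantities are usually unknown until a transaction has committed. We ask what can be achieved by a manager that knows nothing about the transactions in advance.

\subsection{Contributions}

We keep the synchronous time and the fixed durations and access sets of \cite{SB10}. We allow arbitrary release times, and we let an adversary postpone the discovery of a conflict until one of the two transactions is about to commit. Our two main algorithms are greedy and run in polynomial time. They use a common clock and distinct transaction identifiers. They are not given $n$, $s$, $\beta$, any duration or size, or which transactions are read-only.

\begin{enumerate}
\item {\sf Random-Delay} has expected competitive ratio at most $54\sqrt{s/\beta}$. With probability at least $1-1/n$, its ratio is $O(\sqrt{s/\beta}+\log n)$ (Theorem~\ref{theorem:random}). It resolves each conflict using only the clock and the states of the two transactions involved.

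\item {\sf Learning} is deterministic and has ratio at most $\min\{16s,\,64(s/\beta)^{2/3}\}$ (Theorem~\ref{theorem:learning}). It keeps a shared table of accesses that have caused aborts. To our knowledge, it is the first deterministic non-clairvoyant manager with ratio $o(s)$ on balanced workloads. If the conflict graph is supplied, a simpler variant has ratio at most $16\sqrt{s/\beta}$ (Proposition~\ref{proposition:graph}). This removes the factor $\ell$ from the bound for {\sf Clairvoyant}.

\item Let $\beta=s^{-a}$ for a fixed rational $a\in[0,1]$. Neither exponent can be lowered in polynomial time, unless ${\sf NP}\subseteq{\sf BPP}$ in the randomized case, or ${\sf P}={\sf NP}$ in the deterministic case (Theorem~\ref{theorem:hardness}). We also prove an unconditional bound of $\Omega(\sqrt{s/\beta})$ for randomized managers that rank transactions without looking at past conflicts (Theorem~\ref{theorem:priority}).
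\end{enumerate}

Under these complexity assumptions, the optimal exponent of $s$ on balanced workloads is therefore $1/2$ with randomization and $2/3$ without it. The gap arises from missing information and limited computation together. It disappears if the conflict graph is known. For unit durations it also disappears if computation is free (Proposition~\ref{proposition:unit}).

Our analysis does not divide the transactions into classes. It bounds one quantity: the sum, over conflicting pairs of writing transactions, of the product of their durations. A parallel phase then only has to make the {\em total duration} of the unfinished transactions small, after which they can be committed one at a time. Since the parallel phase need not succeed for every transaction, we need no union bound over the $n$ transactions.

\subsection{Related Work}

Guerraoui {\it et al.}~\cite{GHP05} proved an $O(s^2)$ bound for the timestamp-based manager {\sf Greedy}. Attiya {\it et al.}~\cite{AEST10} lowered it to $O(s)$. They also proved $\Omega(s)$ lower bounds for deterministic work-conserving managers and, under assumptions on the transactions, for randomized ones. Their model lets a transaction request different resources in different attempts. Our upper bounds need fixed access sets, as do those of \cite{SB10}, and make no claim about that model.

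Schneider and Wattenhofer \cite{SW09} analyzed the random priorities on which {\sf Non-Clairvoyant} is built. Attiya and Milani \cite{AM12} obtained ratio $O(s)$ for workloads of read-only and early-write transactions of equal length. The work closest to ours is \cite{SB10}. We use its counting of writes per resource and extend its reduction from graph coloring.

When all accesses are writes and are known in advance, the problem is that of scheduling dedicated multiprocessor tasks. For that problem Bampis {\it et al.}~\cite{BCFFI02} gave $O(\sqrt{s})$ bounds with known durations, both off-line and with release times. Busch {\it et al.}~\cite{BCKP22} showed that the threshold injection rate for stability is $\Theta(1/\sqrt{s})$ for unit transactions with known, exclusive accesses. Neither work deals with hidden access sets.

Several ingredients of our algorithms are known. Random delays go back to Leighton, Maggs and Rao \cite{LMR94}, and Sharma, Estrade and Busch \cite{SEB10} used them to decide when a transaction receives high priority. Doubling a guess of the makespan is standard \cite{SWW95}. Our read phases follow \cite{AM12}, and our serial phases use the progress argument of \cite{GHP05}. Predicting accesses from earlier attempts is the idea behind the {\sf Shrink} scheduler \cite{DGSS09}. We pass from product bounds to a tail bound in the manner of Panconesi and Srinivasan \cite{PS97}.

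\paragraph{Outline of Paper.}
Section~\ref{section:model} fixes the model. Sections~\ref{section:random} and~\ref{section:learning} describe and analyze the two algorithms. Section~\ref{section:hardness} proves the lower bounds, and Section~\ref{section:conclusions} lists open questions.

\section{Model and Definitions}
\label{section:model}

A {\em workload} $\cT$ consists of $n$ transactions with distinct identifiers, which share a set $\cR$ of $s$ resources. Time is divided into steps $0,1,2,\ldots$, where step $t$ is the interval $[t,t+1)$. The clock starts at the first release and is visible to all transactions.

A transaction $T$ has an integer release time $r(T)\ge0$, an integer duration $\tau(T)\ge1$, a read set $\cR_r(T)$ and a write set $\cR_w(T)$. These are fixed before the execution and do not depend on the manager's random bits. Put $\cR(T)=\cR_r(T)\cup\cR_w(T)$ and $\lambda(T)=|\cR(T)|$. The {\em accesses} of $T$ are the pairs $(R,\mathrm{read})$ with $R\in\cR_r(T)$ and $(R,\mathrm{write})$ with $R\in\cR_w(T)$. There are at most $2\lambda(T)$ of them. For a set $X$ of transactions, let $\tau(X)=\sum_{T\in X}\tau(T)$.

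A transaction is {\em writing} if its write set is nonempty, and {\em read-only} otherwise. Let $\cW$ be the set of writing transactions, which we assume is nonempty.

\begin{definition}[Conflict Graph]
Two distinct transactions {\em conflict} if one of them writes a resource that the other accesses. The {\em conflict graph} has vertex set $\cT$ and joins the conflicting pairs.
\end{definition}

\begin{definition}[Balanced Workloads \cite{SB10}]
The {\em balancing ratio} of $\cT$ is $\beta=\min_{T\in\cW}|\cR_w(T)|/\lambda(T)$. Workloads with $\beta=\Theta(1)$ are called {\em balanced}.
\end{definition}

Throughout, we write
$$\sigma=s/\beta .$$
Since $1/s\le\beta\le1$, we have $s\le\sigma\le s^2$.

A transaction is {\em pending} from its release until it commits. It runs in successive {\em attempts}. An attempt of $T$ starts at the beginning of a step and, unless aborted, commits at the end of its $\tau(T)$-th step. Until it commits or aborts, it is {\em alive}. An aborted attempt loses its work, and the next attempt can start in the following step. A manager is {\em greedy} if every pending transaction has an alive attempt at the beginning of every step.

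We now make explicit how a manager finds out about conflicts.

\begin{definition}[Conflict Reports]
A {\em report} names two transactions with alive attempts, and one access of each to a common resource. At least one of the two accesses is a write. The manager must answer by aborting at least one of the two attempts. During each step an adversary issues reports one after another. Its only obligation is that no attempt commits while an attempt of a conflicting transaction is alive.
\end{definition}

Reporting every conflict immediately is one possible adversary, and reporting only at commit time is another. The adversary may choose its reports with knowledge of the manager's random bits. When exactly one attempt is aborted, we say that the other {\em wins}.

Unless stated otherwise, managers are {\em non-clairvoyant}: they observe only the clock, releases, reports and commits. A manager runs in {\em polynomial time} if each decision in step $t$ takes time polynomial in $n$, $s$ and $t$.

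\begin{definition}[Makespan and Competitive Ratio]
The {\em makespan} of an execution is the time of its last commit. Let $\opt$ be the least makespan of a schedule that runs every transaction once, without interruption and not before its release, and never overlaps conflicting transactions. The {\em competitive ratio} $CR_{\cA}(\cT)$ is the makespan of manager $\cA$ on $\cT$ divided by $\opt$.
\end{definition}

An upper bound on the competitive ratio must hold against every adversary.

\section{Random-Delay Algorithm}
\label{section:random}

Algorithm {\sf Random-Delay} (Algorithm~\ref{algorithm:random}) is greedy and divides time into {\em epochs} $j=0,1,2,\ldots$. Epoch $j$ has {\em scale} $\Delta=2^j$ and consists of three phases.

The {\em read phase} lasts $\Delta$ steps. If a report contains a read and a write, the reader wins. If it contains two writes, the smaller identifier wins.

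The {\em parallel phase} lasts $2\Delta$ steps, which we number from $0$. In this phase some attempts are {\em promoted}. A promotion does not restart the attempt, and it ends when the attempt or the phase ends. A promoted attempt wins against an unpromoted one. Between two unpromoted attempts, the smaller identifier wins.

For each epoch, every transaction $T$ draws an independent uniform delay $x(T)\in\{0,\ldots,\Delta-1\}$. If $T$ is pending at the beginning of step $x(T)$ of the parallel phase, its current attempt is promoted. Between two promoted attempts the smaller delay wins, with ties going to the smaller identifier. A transaction is promoted at most once per epoch.

The {\em serial phase} lasts $\Delta$ steps. It uses a total order on the transactions that stays fixed during the phase, and the earlier transaction wins. {\sf Random-Delay} orders the transactions by identifier.

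\begin{algorithm}[t]
{\small
Start every transaction on release, and restart it after every abort\;
\ForEach{scale $\Delta=1,2,4,\ldots$}{
\textbf{Read phase} ($\Delta$ steps): a read wins against a write; otherwise the smaller identifier wins\;
\textbf{Parallel phase} ($2\Delta$ steps): each $T$ draws $x(T)\in\{0,\ldots,\Delta-1\}$, and its attempt in step $x(T)$ is promoted; promoted attempts rank first, by delay and then identifier; the others follow, by identifier\;
\textbf{Serial phase} ($\Delta$ steps): the smaller identifier wins\;
}
}
\caption{{\sf Random-Delay}}
\label{algorithm:random}
\end{algorithm}

\subsection{Analysis of Random-Delay Algorithm}

For $T\in\cW$, let $D(T)$ be the total duration of $T$ and all writing transactions that conflict with $T$. A single value $D(T)$ may be large, because a resource written by $T$ may have many readers. The first lemma bounds a weighted sum of these values.

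\begin{lemma}
\label{lemma:load}
Every workload satisfies
\begin{align}
\tau(\cW)&\le s\cdot\opt, \label{eq:work}\\
\sum_{T\in\cW}\tau(T)\lambda(T)&\le\sigma\cdot\opt, \label{eq:size}\\
\sum_{T\in\cW}\tau(T)D(T)&\le2\sigma\cdot\opt^2. \label{eq:pairs}
\end{align}
\end{lemma}

\begin{proof}
Let $w(R)$ be the total duration of the transactions that write $R$. They conflict pairwise, so $w(R)\le\opt$. Hence
$$\sum_{T\in\cW}\tau(T)\,|\cR_w(T)|=\sum_{R\in\cR}w(R)\le s\cdot\opt .$$
For $T\in\cW$ we have $|\cR_w(T)|\ge1$ and $|\cR_w(T)|\ge\beta\lambda(T)$. These give (\ref{eq:work}) and (\ref{eq:size}).

The left side of (\ref{eq:pairs}) is the sum of $\tau(T)\tau(U)$ over ordered pairs of writing transactions that are equal or conflict. In every such pair, $U$ writes a resource of $\cR(T)$ or $T$ writes a resource of $\cR(U)$. By symmetry, the sum is at most
$$2\sum_{T\in\cW}\tau(T)\sum_{R\in\cR(T)}w(R)\le2\,\opt\sum_{T\in\cW}\tau(T)\lambda(T).$$
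Now apply (\ref{eq:size}). \qed
\end{proof}

Call an epoch {\em mature} if its scale satisfies $\Delta\ge\opt$. The next lemma holds for every greedy manager with these epochs and these read and serial phases. It does not depend on the rules of the parallel phase or on the choice of the serial order.

\begin{lemma}
\label{lemma:epochs}
The epochs have the following properties.
\begin{enumerate}
\item[(a)] In a mature epoch, all transactions have been released by the first step, and only writing transactions are pending after the read phase.
\item[(b)] List the transactions pending at the start of the serial phase of a mature epoch in the serial order. If $X$ is a prefix of this list and $\tau(X)\le\Delta$, then all of $X$ commits in that phase.
\item[(c)] For $z\ge1$, the first epoch with $\Delta\ge z\cdot\opt$ ends before time $16z\cdot\opt$.
\item[(d)] The competitive ratio is at most $16s$.
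\end{enumerate}
\end{lemma}

\begin{proof}
The epoch of scale $\Delta$ starts at time $4(\Delta-1)$ and ends before time $8\Delta$.

(a) Every $T$ has $r(T)+\tau(T)\le\opt\le\Delta$. Thus $r(T)\le4(\Delta-1)$ and $\tau(T)\le\Delta$. A pending read-only transaction has an alive attempt when the read phase begins. This attempt wins every report in the phase, so it commits.

(b) Once all predecessors of $T$ have committed, $T$ wins every report of the phase. It then commits within $\tau(T)$ further steps. By induction along the list, all of $X$ commits within $\tau(X)$ steps.

(c) This epoch has $\Delta<2z\cdot\opt$.

(d) Take $z=s$ in (c). By (a) and (\ref{eq:work}), part (b) applies in that epoch to the whole list. \qed
\end{proof}

Fix a mature epoch. For the analysis, let every writing transaction draw a delay, even if it has already committed. For $T,U\in\cW$, say that $U$ {\em covers} $T$ if they conflict, $U$ precedes $T$ in the order by delay and identifier, and
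\begin{equation}
\label{eq:cover}
x(U)\le x(T)\le x(U)+\tau(U)-1 .
\end{equation}
Let $F$ be the set of covered transactions. It depends only on the workload and the delays of this epoch, so the adversary has no influence on it.

\begin{lemma}
\label{lemma:covered}
Every transaction that is pending after the parallel phase belongs to $F$.
\end{lemma}

\begin{proof}
Let $T$ be such a transaction. It was promoted in step $x(T)$. Since $x(T)+\tau(T)\le2\Delta$, the promoted attempt must have been aborted, in some step $t\ge x(T)$ of the phase. The winner was a promoted attempt of a conflicting transaction $U$ that precedes $T$. That attempt was already alive in step $x(U)$, so $t\le x(U)+\tau(U)-1$. This gives (\ref{eq:cover}). Both transactions are writing by Lemma~\ref{lemma:epochs}(a). \qed
\end{proof}

The events $T\in F$ are dependent, since one long transaction can cover many others. They nevertheless obey a product bound.

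\begin{lemma}
\label{lemma:product}
For every $S\subseteq\cW$, we have ${\bf Pr}(S\subseteq F)\le\prod_{T\in S}\bigl(D(T)/\Delta\bigr)$.
\end{lemma}

\begin{proof}
If $S\subseteq F$, then there is a map $f:S\to\cW$ such that $f(T)$ covers $T$ for all $T\in S$. The arcs $T\to f(T)$ form no directed cycle, because each goes backwards in a total order.

Now fix any map $f:S\to\cW$ without directed cycles such that $f(T)$ conflicts with $T$ for all $T\in S$. Reveal the delays outside $S$ first. Then reveal those in $S$, in a fixed order in which $x(f(T))$ is always known before $x(T)$. Given the earlier delays, $x(T)$ is uniform. It therefore satisfies (\ref{eq:cover}) for $U=f(T)$ with probability at most $\tau(f(T))/\Delta$. All these conditions hold together with probability at most $\prod_{T\in S}(\tau(f(T))/\Delta)$.

Sum this bound over the maps $f$. Dropping the restriction on cycles only increases the sum, which then factors and is at most $\prod_{T\in S}(D(T)/\Delta)$. \qed
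\end{proof}

\begin{lemma}
\label{lemma:tail}
If $\Delta\ge\sqrt{8\sigma}\cdot\opt$, then ${\bf Pr}(\tau(F)>\Delta)\le e^{-\Delta/(2\,\opt)}$.
\end{lemma}

\begin{proof}
Put $\theta=1/\opt$ and $c_T=e^{\theta\tau(T)}-1$. Since $\theta\tau(T)\le1$, we have $0\le c_T\le(e-1)\theta\tau(T)$. Expand $e^{\theta\tau(F)}=\prod_{T\in F}(1+c_T)$ and apply Lemma~\ref{lemma:product}:
\begin{align*}
{\bf E}\bigl[e^{\theta\tau(F)}\bigr]
&=\sum_{S\subseteq\cW}{\bf Pr}(S\subseteq F)\prod_{T\in S}c_T
\le\prod_{T\in\cW}\Bigl(1+\frac{c_TD(T)}{\Delta}\Bigr)\\
&\le\exp\Bigl(\frac{(e-1)\theta}{\Delta}\sum_{T\in\cW}\tau(T)D(T)\Bigr).
\end{align*}
By (\ref{eq:pairs}), the last sum is at most $\Delta^2/4$. Hence the expectation is at most $e^{\theta\Delta/2}$. Markov's inequality gives ${\bf Pr}(\tau(F)>\Delta)\le e^{-\theta\Delta/2}$. \qed
\end{proof}

\begin{theorem}[Competitive Ratio of {\sf Random-Delay}]
\label{theorem:random}
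In the model of Section~\ref{section:model}, for every workload and every adversary, the competitive ratio $CR$ of {\sf Random-Delay} satisfies
$${\bf Pr}(CR>16z)\le e^{-z/2}\qquad\mbox{for all } z\ge\sqrt{8s/\beta}.$$
In particular, ${\bf E}[CR]\le54\sqrt{s/\beta}$, and $CR=O(\sqrt{s/\beta}+\log n)$ with probability at least $1-1/n$. Moreover, $CR\le16s$ always.
\end{theorem}

\begin{proof}
Consider the first epoch with $\Delta\ge z\cdot\opt$. It is mature. By Lemma~\ref{lemma:tail}, $\tau(F)\le\Delta$ with probability at least $1-e^{-z/2}$. In that event, Lemmas~\ref{lemma:covered} and~\ref{lemma:epochs}(b) show that all transactions commit by the end of the epoch. The tail bound now follows from Lemma~\ref{lemma:epochs}(c).

Integrating the tail bound and using $\sigma\ge1$, we get
$${\bf E}[CR]\le16\sqrt{8\sigma}+16\int_{\sqrt8}^{\infty}e^{-z/2}\,dz\le54\sqrt\sigma .$$
For the high probability bound, take $z=\max\{\sqrt{8\sigma},2\ln n\}$. The last claim is Lemma~\ref{lemma:epochs}(d). \qed
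\end{proof}

\begin{corollary}[Balanced Workload]
On balanced workloads with arbitrary durations and release times, {\sf Random-Delay} has expected competitive ratio $O(\sqrt s)$.
\end{corollary}

\section{Learning Algorithm}
\label{section:learning}

Algorithm {\sf Learning} (Algorithm~\ref{algorithm:learning}) is greedy and deterministic. It differs from {\sf Random-Delay} in three respects: which attempts are promoted, how a report between two promoted attempts is answered, and the serial order.

For each transaction $T$, the manager keeps a set $K(T)$ of {\em recorded} accesses. This set is empty at release and is kept from one epoch to the next. Two transactions are {\em known to conflict} if they have recorded accesses to a common resource, at least one of which is a write.

At the start of a parallel phase, let $m$ be the minimum of $|K(T)|$ over the pending transactions, or $0$ if there are none. The {\em cap} for the phase is $k=4(m+1)$. A transaction is {\em eligible} while it is pending and $|K(T)|<k$. The cap keeps transactions with many accesses from blocking the others for too long.

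At the beginning of each step of the phase, the manager scans the eligible, unpromoted transactions by identifier. It promotes the attempt of each one that is not known to conflict with any transaction promoted at that moment.

The manager maintains the invariant that no two promoted transactions are known to conflict. In a report between two promoted attempts, at least one of the two accesses is therefore unrecorded. The manager records one such access and aborts the transaction that it belongs to. That transaction is then no longer promoted, so the invariant is preserved. Accesses are recorded in no other situation.

The serial phase orders the transactions by increasing $|K(T)|$, with ties broken by identifier.

\begin{algorithm}[t]
{\small
Start every transaction $T$ on release with $K(T)=\emptyset$, and restart it after every abort\;
\ForEach{scale $\Delta=1,2,4,\ldots$}{
\textbf{Read phase} ($\Delta$ steps): as in Algorithm~\ref{algorithm:random}\;
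\textbf{Parallel phase} ($2\Delta$ steps): set the cap $k\gets4(m+1)$\;
\ForEach{step of the parallel phase}{
Promote eligible transactions while this creates no known conflict among promoted ones\;
On a report between promoted attempts, record one unrecorded access from it and abort its owner\;
Answer all other reports as in Algorithm~\ref{algorithm:random}\;
}
\textbf{Serial phase} ($\Delta$ steps): the smaller $|K(T)|$ wins, then the smaller identifier\;
}
}
\caption{{\sf Learning}}
\label{algorithm:learning}
\end{algorithm}

\subsection{Analysis of Learning Algorithm}

We show that the cap grows at least quadratically with the scale. A large cap means that every pending transaction has many accesses. By (\ref{eq:size}), such transactions have a small total duration.

Let $k_j$ be the cap of epoch $j$, let $\Delta_j=2^j$ be its scale, and put
$$q_j=\frac{\Delta_j^2}{\sigma\cdot\opt^2}.$$

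\begin{lemma}
\label{lemma:cap}
If epoch $j$ is mature and $k_j\le q_j$, then every transaction $T$ that is pending after the epoch has $|K(T)|\ge k_j$.
\end{lemma}

\begin{proof}
Write $k=k_j$ and $\Delta=\Delta_j$. Every abort of a promoted attempt of a transaction $U$ increases $|K(U)|$, and $U$ is promoted only while $|K(U)|<k$. So $U$ has at most $k$ promoted attempts in the phase. It is thus promoted in at most $k\tau(U)$ steps.

Let $X$ be the set of transactions that are still eligible at the end of the parallel phase. Each $T\in X$ was eligible throughout the phase. After every scan, therefore, $T$ or a transaction that conflicts with $T$ was promoted. All these transactions are writing by Lemma~\ref{lemma:epochs}(a). Counting steps gives $2\Delta\le kD(T)$. By (\ref{eq:pairs}),
$$\tau(X)\le\frac{k}{2\Delta}\sum_{T\in X}\tau(T)D(T)\le\frac{k\sigma\cdot\opt^2}{\Delta}\le\Delta .$$
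The set $X$ consists of the pending transactions with $|K(T)|<k$, so it is a prefix of the serial order. By Lemma~\ref{lemma:epochs}(b), all of $X$ commits in the serial phase. \qed
\end{proof}

\begin{lemma}
\label{lemma:growth}
If epoch $j$ is mature and some transaction is pending at the start of its parallel phase, then $k_j\ge q_j/4$.
\end{lemma}

\begin{proof}
We use induction on $j$. The first mature epoch has $\Delta_j<2\,\opt$, so $q_j<4\le k_j$.

Suppose that the claim holds for a mature epoch $j$, and that some transaction is pending at the start of the next parallel phase. No further transactions are released and recorded sets only grow, so $k_{j+1}\ge k_j$. If $k_j>q_j$, this gives $k_{j+1}>q_j$. If $k_j\le q_j$, then Lemma~\ref{lemma:cap} and the induction hypothesis give $k_{j+1}\ge4k_j\ge q_j$. In both cases $k_{j+1}\ge q_j=q_{j+1}/4$. \qed
\end{proof}

\begin{theorem}[Competitive Ratio of {\sf Learning}]
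\label{theorem:learning}
In the model of Section~\ref{section:model}, for every workload $\cT$ and every adversary,
$$CR_{Learning}(\cT)\le\min\bigl\{16s,\ 64\,(s/\beta)^{2/3}\bigr\}.$$
\end{theorem}

\begin{proof}
The first bound is Lemma~\ref{lemma:epochs}(d). For the second, let $j$ be the first epoch with $\Delta_j\ge4\sigma^{2/3}\opt$. Let $P$ be the set of transactions pending at the start of its parallel phase. By Lemma~\ref{lemma:epochs}(c), it suffices to show that all of $P$ commits in this epoch. We may assume that $P$ is nonempty.

Every $T\in P$ is writing, so $\lambda(T)\ge1$. The definition of the cap gives $k_j\le4(2\lambda(T)+1)\le12\lambda(T)$. By (\ref{eq:size}) and Lemma~\ref{lemma:growth},
$$\tau(P)\le\frac{12\sigma\cdot\opt}{k_j}\le\frac{48\sigma^2\cdot\opt^3}{\Delta_j^2}\le\Delta_j .$$
Lemma~\ref{lemma:epochs}(b) shows that whatever remains of $P$ commits in the serial phase. \qed
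\end{proof}

\begin{corollary}[Balanced Workload]
On balanced workloads with arbitrary durations and release times, {\sf Learning} is $O(s^{2/3})$-competitive.
\end{corollary}

Two variants reach the square root deterministically. The first has more information, and the second has more computing power.

\begin{proposition}
\label{proposition:graph}
Suppose that the manager is given the conflict graph of the pending transactions, but not their durations. Then a deterministic greedy polynomial time manager has competitive ratio at most $16\sqrt{s/\beta}$.
\end{proposition}

\begin{proof}
In the scans of the parallel phase, treat every pending transaction as eligible and use the true conflicts. No promoted attempt is then aborted, so each $U$ is promoted in at most $\tau(U)$ steps. In a mature epoch, a transaction $T$ that is pending after this phase has $D(T)\ge2\Delta$, as in Lemma~\ref{lemma:cap}. By (\ref{eq:pairs}), these transactions have total duration at most $\sigma\cdot\opt^2/\Delta$. This is at most $\Delta$ once $\Delta\ge\sqrt\sigma\cdot\opt$. Apply Lemma~\ref{lemma:epochs}(b) and (c). \qed
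\end{proof}

\begin{proposition}
\label{proposition:unit}
For unit durations, there is a deterministic greedy non-clairvoyant manager with competitive ratio at most $16\sqrt{2s/\beta}$. It computes optimal graph colorings, and runs in polynomial time if ${\sf P}={\sf NP}$.
\end{proposition}

\begin{proof}
Modify {\sf Learning} by dividing the parallel phase into rounds. In each round, optimally color the graph of known conflicts among the pending transactions, and promote one color class per step. The set $K(T)$ changes only when a promoted attempt of $T$ is aborted, so the invariant of {\sf Learning} still holds.

An optimal schedule properly colors the conflict graph, so a round takes at most $\opt$ steps. Consider a mature epoch and a transaction $T$ that is pending after its parallel phase. It has gone through at least $\lfloor2\Delta/\opt\rfloor\ge\Delta/\opt$ rounds and has gained a recorded access in each. Hence $2\lambda(T)\ge\Delta/\opt$. By (\ref{eq:size}), these transactions have total duration at most $2\sigma\cdot\opt^2/\Delta$. This is at most $\Delta$ once $\Delta\ge\sqrt{2\sigma}\cdot\opt$. Apply Lemma~\ref{lemma:epochs}(b) and (c). \qed
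\end{proof}

\section{Hardness of Non-Clairvoyant Transaction Scheduling}
\label{section:hardness}

In this section $s$ and $\beta\in[1/s,1]$ are parameters, and $\sigma=s/\beta$ as before. Let $\cU(s,\beta)$ be the class of workloads that have unit durations, all releases at time $0$, at most $s$ resources, and balancing ratio at least $\beta$. Our upper bounds apply to this class with these values of $s$ and $\beta$. The lower bounds hold even for managers that know $n$ and the class, and that need not be greedy.

We first encode graphs as workloads. The construction for $\beta>1/2$ is essentially that of \cite{SB10}. We write $\chi(G)$ for the chromatic number of $G$.

\begin{lemma}
\label{lemma:encoding}
Let $G$ be a graph with vertices $1,\ldots,N$ and edge list $e_1,\ldots,e_m$, where $N+2\beta m\le s$. There is a workload $\cT(G)\in\cU(s,\beta)$ with conflict graph $G$, and hence with $\opt=\chi(G)$. Each edge $e_i$ has exactly one possible report, which is determined by $N$, $\beta$, $i$ and the endpoints of $e_i$.
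\end{lemma}

\begin{proof}
Vertex $v$ becomes a transaction $T_v$ with identifier $v$ that writes the resource $R_v$.

If $\beta>1/2$, both endpoints of $e_i$ also write $R_{N+i}$. There are no reads, and $N+m\le s$ resources are used.

If $\beta\le1/2$, then for each edge $\{u,v\}$ with $u<v$, transaction $T_u$ reads $R_v$. A transaction with $d$ reads also writes $\lfloor2\beta d\rfloor$ resources that no other transaction accesses. It then has more than $2\beta d$ writes, so its fraction of writes is at least $2\beta/(1+2\beta)\ge\beta$. At most $N+2\beta m$ resources are used.

In both cases, each edge is a conflict on exactly one resource, and there are no other conflicts. Conflict-free schedules are exactly the proper colorings of $G$ by steps. \qed
\end{proof}

The lemma applies to every graph with $N\le\sqrt\sigma/2$ vertices, because then $N\le s/2$ and $2\beta m\le\beta N^2\le s/4$.

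Call a manager for unit workloads a {\em priority manager} if it acts as follows. At the beginning of each step, it chooses a set of pending transactions to run and a total order on that set. The choice may depend on $n$, $s$, $\beta$, the clock, its random bits and the history of commits, but not on past reports. On each report, it aborts only the later of the two transactions. Its computation is unrestricted.

\begin{theorem}[Lower Bound for Priority Managers]
\label{theorem:priority}
For every randomized priority manager there are a workload in $\cU(s,\beta)$ and an adversary, which sees the current order, such that the expected competitive ratio is at least $\frac16\bigl\lfloor\frac12\sqrt{s/\beta}\bigr\rfloor$.
\end{theorem}

\begin{proof}
Let $N=\lfloor\sqrt\sigma/2\rfloor$, and assume $N\ge1$. Give each of $N$ vertices an independent fair bit. Let $G$ join the vertices with different bits. Then $\cT(G)$ has $\opt\le2$.

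Suppose that the order chosen in a step is $v_1,\ldots,v_p$. For $i=p,p-1,\ldots,2$, the adversary reports $v_i$ together with an earlier vertex of the opposite bit, if there is one. The earlier vertex is still alive at that moment. The transactions that commit form the longest prefix of the order on which the bits are equal.

We reveal bits only as needed. In each step, inspect the bits of $v_1,v_2,\ldots$ until one differs from that of $v_1$ or the list ends. The inspected bits determine the commits. Given the manager's random bits and all bits revealed so far, the unrevealed bits thus remain independent and fair. After $v_1$, every newly revealed bit stops the inspection with probability at least $1/2$. So the conditional expected number of new bits in a step is at most $3$, and it is $0$ once all transactions have committed.

All $N$ bits have been revealed by the last commit. Summing over the steps gives $N\le3\,{\bf E}[\mbox{makespan}]$. Some fixed choice of the bits therefore has expected makespan at least $N/3$. \qed
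\end{proof}

On the workloads $\cT(G)$, {\sf Random-Delay} acts as a priority manager, because the reader in a report always has the smaller identifier. Its worst expected ratio on $\cU(s,\beta)$ is therefore $\Theta(\sqrt{s/\beta})$.

We turn to arbitrary polynomial time managers. We use Zuckerman's theorem \cite{Zuc07}: {\em for every constant $\delta>0$, it is {\sf NP}-hard to approximate the chromatic number of an $N$-vertex graph within a factor $N^{1-\delta}$.}

From now on we use only the {\em list adversary} for $\cT(G)$. In every step, it goes through $e_1,\ldots,e_m$ in order and reports each edge whose endpoints are both alive. The attempts that survive are independent in $G$, so this adversary is legal.

Encoding a dense graph in full takes about $N^2$ edges. Against a deterministic manager, $O(N^{3/2})$ edges suffice, because we can simulate the manager and add edges only when they are needed.

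\begin{lemma}
\label{lemma:simulation}
Let $\cA$ be a deterministic polynomial time manager with competitive ratio at most $\rho$ on $\cU(s,\beta)$. Let $H$ be a graph on $N\ge1$ vertices with $N+6\beta N^{3/2}\le s$, and let $h\ge1$ be an integer. There is a procedure, with running time polynomial in $N$ and $s$, that either returns an independent set of $H$ with more than $h$ vertices or fails. If it fails, then $N\le h\rho\,\chi(H)$.
\end{lemma}

\begin{proof}
Let $b=\lceil\sqrt N\rceil$. Partition the vertices into at most $b$ blocks of size at most $b$. Start an edge list with all edges of $H$ that lie inside a block. There are at most $Nb/2$ of them.

Simulate $\cA$ on $N$ transactions for $M=\lceil N/h\rceil-1$ steps. By Lemma~\ref{lemma:encoding}, the report for a listed edge can be produced without knowing the rest of the list. In each step, after $\cA$ has started its attempts, do the following.
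\begin{enumerate}
\item Go through the current list and report each edge whose endpoints are both alive.
\item The alive vertices of each block are now independent in $H$. If some block has more than $h$ of them, return them. Otherwise, at most $hb$ vertices are alive.
\item While two alive vertices are adjacent in $H$, append their edge to the list and report it. Each report causes an abort, so at most $hb$ edges are appended.
\item The alive vertices are now independent in $H$. If there are more than $h$ of them, return them. Otherwise, let them commit.
\end{enumerate}
The procedure fails if it completes $M$ steps without returning a set.

Let $G$ be the spanning subgraph of $H$ given by the list when the procedure stops. Since $Mh<N$ and $b\le2\sqrt N$, the list has at most $Nb/2+Mhb\le3N^{3/2}$ edges. Thus $\cT(G)\in\cU(s,\beta)$.

We claim that the simulation is an initial part of the execution of $\cA$ on the fixed workload $\cT(G)$ against the list adversary. Suppose that the two agree before some step. Since $\cA$ is deterministic, it starts the same attempts in both. The edges listed before this step come first in the final list, and they produce the same reports and answers. The edges appended in this step come next. Each has both endpoints alive when its turn comes, so each is reported just as in the simulation. If the simulated step is completed, the vertices that remain alive are independent in $H$. No later edge of the list is then reported, and the same transactions commit. This proves the claim by induction. In particular, the time bound of $\cA$ applies to the simulation.

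If the procedure fails, at most $Mh<N$ transactions have committed after $M$ steps. The makespan of $\cA$ on $\cT(G)$ is then at least $M+1\ge N/h$. It is also at most $\rho\,\chi(G)\le\rho\,\chi(H)$. \qed
\end{proof}

\begin{theorem}[Hardness for Polynomial Time Managers]
\label{theorem:hardness}
Fix a rational $a\in[0,1]$ and a constant $\epsilon\in(0,1)$, and let $\beta=s^{-a}$.
\begin{enumerate}
\item[(a)] Unless ${\sf P}={\sf NP}$, no deterministic non-clairvoyant polynomial time manager has competitive ratio at most $\bigl(\min\{s,(s/\beta)^{2/3}\}\bigr)^{1-\epsilon}$ on $\cU(s,\beta)$ for all large $s$.
\item[(b)] Unless ${\sf NP}\subseteq{\sf BPP}$, no randomized polynomial time manager has expected competitive ratio at most $\bigl(\sqrt{s/\beta}\bigr)^{1-\epsilon}$ on $\cU(s,\beta)$ for all large $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may decrease $\epsilon$ so that it is rational. In each part we suppose that the manager exists, and use it to color a graph $H$ on $N$ vertices, where $N$ is large.

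(a) Write $\mu=\min\{s,\sigma^{2/3}\}$, and take the least $s$ with $\mu\ge6N$. Then $s=O(N^{3/2})$ and $\mu=O(N)$, so the manager's ratio is at most $\rho=O(N^{1-\epsilon})$. Moreover,
$$N+6\beta N^{3/2}\le\frac s6+\frac{6\beta\sigma}{6^{3/2}}=\frac s6+\frac s{\sqrt6}\le s .$$
So Lemma~\ref{lemma:simulation} applies to every nonempty induced subgraph of $H$.

Let $h=\lceil N^{\epsilon/2}\rceil$. Apply the lemma repeatedly to the uncolored part of $H$, and give each returned set a new color. This uses at most $N/h$ colors. If the procedure fails, at most $h\rho\,\chi(H)$ vertices remain, and we give each its own color. The total number of colors is at most
$$N/h+h\rho\,\chi(H)=O(N^{1-\epsilon/2})\,\chi(H).$$
This takes polynomial time, so Zuckerman's theorem gives ${\sf P}={\sf NP}$.

(b) Take the least $s$ with $\sigma\ge4N^2$. Then $\sqrt\sigma=O(N)$, and Lemma~\ref{lemma:encoding} applies to $H$. Run the manager on $\cT(H)$ against the list adversary for $N$ steps. If all transactions commit, color each vertex by its commit step. Otherwise, use $N$ distinct colors. The coloring is proper, and the number of colors is at most the makespan. By Markov's inequality, it is $O(N^{1-\epsilon})\,\chi(H)$ with probability at least $2/3$. Zuckerman's theorem then gives ${\sf NP}\subseteq{\sf BPP}$. \qed
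\end{proof}

Part (b) extends the hardness theorem of \cite{SB10} from $\beta=1$ to the other balancing ratios, by the same argument. Part (a) is stronger than off-line hardness whenever $a<1$. For these $a$, Proposition~\ref{proposition:unit} shows that its assumption ${\sf P}\ne{\sf NP}$ is necessary.

\section{Conclusions}
\label{section:conclusions}

For synchronous workloads with fixed durations and access sets, expected competitive ratio $O(\sqrt{s/\beta})$ is attainable without any advance knowledge of the transactions. A deterministic manager attains $O(\min\{s,(s/\beta)^{2/3}\})$. Under the assumptions of Theorem~\ref{theorem:hardness}, neither exponent can be lowered in polynomial time.

Several questions remain. Our lower bounds for general polynomial time managers leave room for an improvement by a factor $s^{o(1)}$. We do not know the best ratio for managers that both learn from reports and have unlimited computation. Finally, our algorithms rely on a common clock and on epochs of growing length. It would be useful to obtain similar guarantees in asynchronous systems, and for the response times of individual transactions.

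\end{document}
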